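# STABILITY OF EXPLICIT ONE-STEP METHODS FOR QUASI-PSEUDOCONTRACTIVE MAPPINGS: A DICHOTOMY FOR FRÉCHET SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, Ishikawa's two-stage rule turns a Lipschitzian quasi-pseudocontractive mapping into a quasi-nonexpansive one. We determine which real Banach spaces, of dimension at least three and with Fréchet differentiable norm, share this property. They are the spaces whose duality mapping is δ-monotone on the unit sphere, and all of them are isomorphic to Hilbert spaces. In every other such space, every explicit one-step rule with constant real coefficients and positive step has an exponentially growing orbit for some Lipschitzian quasi-pseudocontractive mapping, whatever the step size and the number of stages. This includes $L^p$ for $1<p<\infty$, $p\ne2$, already in dimension three. As an application, we characterize the smooth spaces of finite dimension at least three in which the generalized viscosity explicit method, with small constant inner parameters, converges for all countable families of such mappings with a common Lipschitz constant and a common fixed point.

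**MSC 2020.** 47H09, 47J25, 46B20, 46C15, 65L20.

**Key words.** Quasi-pseudocontractive mappings; Ishikawa iteration; viscosity explicit method; duality mapping; δ-monotone mappings; Runge–Kutta methods.

## 1. INTRODUCTION

Let $X$ be a real smooth Banach space with unit sphere $S$ and normalized duality mapping $J$, and let $C\subset X$ be nonempty, closed and convex. A mapping $T:C\to C$ with nonempty fixed point set $F(T)$ is called:

(i) *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$ for all $x\in C$, $p\in F(T)$;

(ii) *quasi-pseudocontractive* if $\langle Tx-x,J(x-p)\rangle\le0$ for all $x\in C$, $p\in F(T)$;

(iii) *pseudocontractive* if $\langle Tx-Ty,J(x-y)\rangle\le\|x-y\|^2$ for all $x,y\in C$.

Ishikawa [9] approximated fixed points of Lipschitzian pseudocontractions on compact convex subsets of a Hilbert space by means of the mappings

$$K=(1-\xi)I+\xi T\big((1-\eta)I+\eta T\big).\tag{1}$$

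The estimate behind his method has the following form in Chang, Wang and Qin [3].

**Theorem 1.1** ([3]). *Let $T$ be an $L$-Lipschitzian quasi-pseudocontractive self-mapping of a real Hilbert space, $L\geq 1$. If $0<\xi<\eta<1/(1+\sqrt{1+L^2})$, then $F(K)=F(T)$ and $K$ is quasi-nonexpansive.*

Since $\xi$ and $\eta$ need not tend to zero, algorithms for quasi-nonexpansive mappings carry over to the larger class. Abass [1] used this to extend the viscosity explicit rule of Marino, Scardamaglia and Zaccone [14] to countable families of quasi-pseudocontractive mappings in Hilbert space.

The second evaluation of $T$ in (1) cannot be omitted, as the example of Chidume and Mutangadura [5] shows. How far Ishikawa's method extends beyond Hilbert space is a long-standing question; see [4]. Explicit Banach space schemes such as that of Chidume and Zegeye [6] rely instead on steps that tend to zero.

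We therefore ask two questions. In which Banach spaces does Theorem 1.1 hold for small parameters? Where it fails, can a more elaborate explicit formula replace (1)? For the second question we allow the following formulas.

**Definition 1.2.** An *explicit rule* $R$ consists of real numbers $a_{il}$ $(1\le l<i\le s)$ and $b_i$ $(1\le i\le s)$ whose *step* $h=\sum_i b_i$ is positive. For $f:X\to X$ it defines

$$y_i=x+\sum_{l<i}a_{il}k_l,\qquad k_i=f(y_i),\qquad R_f\,x=x+\sum_{i=1}^s b_ik_i.\tag{2}$$

We call the $y_i$ *stage points* and the $k_i$ *slopes*.

With $f=T-I$, this covers the Mann, Ishikawa and Noor iterations with constant parameters, the unconstrained extragradient method [11], and every consistent explicit Runge–Kutta method. The mapping (1) corresponds to $a_{21}=\eta$ and $(b_1,b_2)=(\xi\eta,\xi)$.

**Definition 1.3.** The space $X$ has *property* (M) if there is $\delta\in(0,1]$ such that

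$$\langle x-y,Jx-Jy\rangle\ge\delta\,\|x-y\|\,\|Jx-Jy\|\qquad\forall\,x,y\in S.\tag{3}$$

Theorem 3.6 answers both questions when the norm is Fréchet differentiable and $\dim X\ge3$.

- If $X$ has property (M), then Theorem 1.1 holds in $X$ for $0<\xi\le\eta\le c/(1+L)$, where $c=c(\delta)>0$. Moreover, $X$ is isomorphic to a Hilbert space, although it need not be isometric to one.
- Otherwise, for every explicit rule and every $L>1$, some $L$-Lipschitzian quasi-pseudocontractive mapping produces an exponentially growing orbit.

Thus, in these spaces, if any explicit rule keeps all orbits bounded on this class of mappings, then Ishikawa's rule is already quasi-nonexpansive for small parameters. The negative statement does not cover vanishing steps, inertial terms, or methods that evaluate $J$. We do not claim that the counterexamples are pseudocontractive.

The closest earlier work on general rules concerns inner product spaces. Ranocha [15] showed that some first-order explicit Runge–Kutta methods do not increase the norm, under a step restriction, for Lipschitz fields with $\langle f(x),x\rangle\le0$. He also showed that many higher-order methods fail to have this property. Ranocha and Ketcheson [16] obtained instability for time-dependent problems and for semi-inner products. Their device of acting on one isolated stage, so that the method behaves like Euler's, is used in Lemma 3.4. The separation of stages in Lemma 2.2 is in the spirit of Hundsdorfer and Spijker [8].

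Inequality (3) is the δ-monotonicity studied by Kovalev [12], who proved that it implies local quasisymmetry for nonconstant mappings in Hilbert spaces of dimension at least two. Lemma 3.1 is a version of this phenomenon for duality mappings. The connection between δ-monotone gradients and Hessians of bounded eccentricity, which underlies Lemma 3.3, appears for Euclidean spaces in Kovalev and Maldonado [13].

## 2. PRELIMINARIES

From now on, except in Remark 3.8, $X$ is a real Banach space with $\dim X\ge3$ whose norm is Fréchet differentiable away from $0$. This includes all uniformly smooth spaces and all smooth finite-dimensional spaces of dimension at least three.

For $x\ne0$ put $\hat x=x/\|x\|$ and $j(x)=J\hat x$. Then $j$ is the derivative of the norm, and it is norm-to-norm continuous.

The *chart* at $x_0\in S$ is the pair
$$E=\ker j(x_0),\qquad \Omega=\{a\in x_0+E:\ \|a\|<8\}.$$
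The set $\Omega$ is convex, and its points have norm at least $1$.

**Lemma 2.1.** *Assume (3) and put $\delta_1=\delta/72$. In every chart,*
$$\langle a-b,j(a)-j(b)\rangle\ge\delta_1\|a-b\|\,\|j(a)-j(b)\|\qquad\forall\,a,b\in\Omega.\tag{4}$$

*Proof.* The left side equals
$$\|a\|\big(1-\langle\hat a,j(b)\rangle\big)+\|b\|\big(1-\langle\hat b,j(a)\rangle\big),$$
which is at least $\langle\hat a-\hat b,j(a)-j(b)\rangle$. Since $\langle\hat a,j(x_0)\rangle=1/\|a\|$, and likewise for $b$, we have $\big|\|a\|-\|b\|\big|\le64\|\hat a-\hat b\|$. Hence $\|a-b\|\le72\|\hat a-\hat b\|$, and (3) gives (4). □

We regard $(a_{il})$ as a strictly lower triangular matrix. A rule is *reduced* if the rows of this matrix are distinct and $b_s\neq0$. Stages with equal rows can be merged, and a last stage with $b_s=0$ can be deleted. Hence every rule defines the same mappings $R_f$ as a reduced rule.

Performing $n$ steps of $R$ is again an explicit rule, denoted by $R^n$. If $R$ is reduced, so is $R^n$. Indeed, rows belonging to the same step are distinct. A row of step $m\geq 2$ has the entry $b_s$ in the column of the last stage of step $m-1$, where all rows of earlier steps have the entry $0$.

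**Lemma 2.2.** *Let $R$ be reduced, let $f:\mathbb R^d\to\mathbb R^d$ be Lipschitz, and let $x\in\mathbb R^d$. There is a compactly supported $\chi$, with arbitrarily small supremum norm and Lipschitz constant, such that the stage points of $f+\chi$ starting from $x$ are distinct.*

*Proof.* Suppose that $y_1,\dots,y_{m-1}$ are distinct. Choose $k'_1,\dots,k'_{m-1}$ close to $k_1,\dots,k_{m-1}$, and put $y'_i=x+\sum_l a_{il}k'_l$ for $i\le m$. Because the rows are distinct, a generic choice gives $y'_m\ne y'_i$ for all $i<m$.

As $k'\to k$, the points $y'_1,\dots,y'_{m-1}$ stay uniformly separated and $k'_i-f(y'_i)\to0$. Adding small bump functions to $f$, we can therefore make its value at $y_i'$ equal to $k_i'$ for all $i<m$. The first $m$ stage points are then distinct. Induction on $m$ completes the proof. □

We also use three known results.

**Lemma 2.3** ([10]). *A Banach space whose finite-dimensional subspaces are uniformly isomorphic to Euclidean spaces is isomorphic to a Hilbert space.*

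**Lemma 2.4** ([18, Theorem 4.1 and the proof of Theorem 4.2]). *Let $X$ be uniformly smooth, let $U:C\to C$ be nonexpansive with $F(U)\neq\emptyset$, and let $g:C\to C$ be a contraction. There is $x^*\in F(U)$ such that*
$$\limsup_{n\to\infty}\langle g(x^*)-x^*,J(u_n-x^*)\rangle\le0$$
*for every bounded sequence $\{u_n\}\subset C$ with $u_n-Uu_n\to0$.*

**Lemma 2.5** ([17]). *Let $s_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$, and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n$. Suppose that $\limsup_k t_{n_k}\le0$ for every subsequence with $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. Then $s_n\to0$.*

## 3. MAIN RESULT

We first show that, under property (M), the bending of the sphere in one direction controls the variation of $j$ in all directions. Write
$$D(x,y)=\|x\|-\langle x,j(y)\rangle\ge0.$$

**Lemma 3.1.** *Assume (3). There are $r_0\in(0,\frac12]$, $A\ge1$ and $q\ge2$, depending only on $\delta$, with the following property. If $y\in S$, $0<r=\|x-y\|\le r_0$ and $|\langle x-y,j(y)\rangle|\le r/2$, then*
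$$r^q\le A\,D(x,y),\qquad r\,\|j(z)-j(y)\|\le A\,D(x,y)\quad\text{whenever }\|z-y\|\le r.\tag{5}$$

*Proof.* Use the chart at $y$. For $u,v\in E$ of norm less than $7$, put
$$\Phi(u)=j(y+u),\qquad \mu(u,v)=\|\Phi(u)-\Phi(v)\|.$$
All constants below depend only on $\delta$.

*Step 1.* We claim that
$$\mu(u,w)+\mu(w,v)\le(2/\delta_1)\,\mu(u,v)\tag{6}$$
if $w\in[u,v]$, or if $\|w-\frac{u+v}2\|\le\frac{\delta_1}8\|u-v\|$.

In the first case, apply (4) to the two subsegments, divide by their lengths and add. In the second case, put $d=(v-u)/2$ and write $w=u+d+e$, so that $\|e\|\le\delta_1\|d\|/4$. By (4),
$$\langle d,\Phi(w)-\Phi(u)\rangle\ge\big(\delta_1\|d+e\|-\|e\|\big)\mu(u,w)\ge\tfrac{\delta_1}2\|d\|\,\mu(u,w).$$
Similarly, $\langle d,\Phi(v)-\Phi(w)\rangle\ge\frac{\delta_1}2\|d\|\mu(w,v)$. Adding gives (6).

*Step 2.* The unit circle of a normed plane has length at most $8$ (see [7]), and $\dim E\ge2$. Hence any two unit vectors of $E$ can be joined by unit vectors $e_0,\dots,e_n$ with $\|e_{i+1}-e_i\|\le\delta_1/4$, where $n=\lceil16/\delta_1\rceil$.

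Take $e_0$ in the direction of $v-u$ and $e_n$ in the direction of $w-u$. Apply (6) successively to the points $u+2^{-i}\|v-u\|e_i$, and then once along a segment. With $c_1=2^{-n}$ and $A_1=(2/\delta_1)^{n+1}$, we obtain
$$\mu(u,w)\le A_1\mu(u,v)\quad\text{if }\ \|w-u\|\le c_1\|v-u\|,\quad \|u\|+\|v-u\|<7.\tag{7}$$

*Step 3.* Applying (7) with base point $v$ gives
$$\mu(0,(1+c_1)v)\le(1+A_1)\mu(0,v)\qquad(\|v\|\le3).$$
Iterating and using (6) on a segment, we find $A_2$ and $q\ge2$ such that
$$\mu(0,tv)\le A_2t^{q-1}\mu(0,v)\qquad(t\ge1,\ t\|v\|\le3).\tag{8}$$
If $w\in E$ and $\|w\|=3$, then
$$1\le\|y+w\|-1\le\langle w,\Phi(w)-\Phi(0)\rangle\le3\mu(0,w).$$
Together with (7) and (8), this yields, for $\|v\|\le 3c_1/32$,
$$\|v\|^{q-1}\le A_3\mu(0,v),\qquad \mu(0,w)\le A_3\mu(0,v)\quad\text{if }\|w\|\le32\|v\|.\tag{9}$$

*Step 4.* Write $x=\alpha(y+v)$ with $v\in E$. The hypotheses give $\alpha\in[\frac34,\frac54]$ and $r/4\le\|v\|\le2r$. By convexity and (4),
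$$D(x,y)=\alpha(\|y+v\|-1)\ge\alpha\big\langle\tfrac v2,\Phi(\tfrac v2)-\Phi(0)\big\rangle\ge\tfrac{\delta_1}{16}\,r\,\mu(0,\tfrac v2).$$
Every $z$ with $\|z-y\|\le r$ is a positive multiple of some $y+w$, where $w\in E$ and $\|w\|\le4r\le32\|v/2\|$. For small $r_0$, (9) applied to $v/2$ now gives (5). □

**Theorem 3.2.** *Assume (3). There are $c,c'>0$ and $q\ge2$, depending only on $\delta$, with the following property. Let $T:C\to C$ be $L$-Lipschitzian and quasi-pseudocontractive, and let $0<\xi\le\eta\le c/(1+L)$. Then the mapping (1) satisfies*
$$\|Kx-p\|\le\|x-p\|-c'\xi\eta^{q-1}\frac{\|Tx-x\|^q}{\|x-p\|^{q-1}}\qquad\forall\,p\in F(T),\ x\in C\setminus\{p\}.\tag{10}$$
*In particular, $F(K)=F(T)$ and $K$ is quasi-nonexpansive.*

*Proof.* Let $c=\min\{r_0/2,1/(4A)\}$. We may assume that $p=0$ and $Tx\ne x$. Put
$$y=(1-\eta)x+\eta Tx,\qquad w=(1-\eta)x+\eta Ty,\qquad r=\|x-y\|=\eta\|Tx-x\|.$$
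Then $r\le c\|x\|$ and $\|w-y\|\le cr$. After a rescaling, $\|y\|=1$. It follows that $\frac12\le\|x\|\le2$ and $r\le r_0$.

Since $\langle Ty-y,j(y)\rangle\le0$ and $T-I$ is $(1+L)$-Lipschitzian,
$$\langle y-x,j(y)\rangle=\eta\langle Tx-x,j(y)\rangle\le cr\le r/2.$$

**Case 1.** Suppose that $\langle x-y,j(y)\rangle>r/2$. Then $\|x\|>1+r/2\ge\|w\|+r/4$.

**Case 2.** Otherwise Lemma 3.1 applies. It gives
$$D(w,y)\le\langle w-y,j(w)-j(y)\rangle\le cA\,D(x,y).$$
Using quasi-pseudocontractivity first at $y$ and then at $x$, we also get
$$\langle w-x,j(y)\rangle\le\eta\langle y-x,j(y)\rangle\le\eta\langle y-x,j(y)-j(x)\rangle\le cA\,D(x,y).$$
Consequently,
$$\|w\|-\|x\|=D(w,y)-D(x,y)+\langle w-x,j(y)\rangle\le-\tfrac12D(x,y)\le-\frac{r^q}{2A}.$$

In both cases, $\|w\|\le\|x\|-c'r^q/\|x\|^{q-1}$ for a suitable $c'=c'(\delta)$. This inequality is invariant under rescaling. Since $Kx=(1-\xi/\eta)x+(\xi/\eta)w$, (10) follows. □

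For the converse we describe property (M) by averaged second derivatives. Fix a chart and a finite-dimensional subspace $Z\subset E$. Let $\omega$ be a smooth probability density on $x_0+Z$ with compact support in $\Omega$. The function
$$\varphi(z)=\int\|a+z\|\,\omega(a)\,da,\qquad z\in Z,\tag{11}$$
is smooth and convex. We call the positive semidefinite bilinear form $H=\varphi''(0)$ a *curvature form* on $Z$.

**Lemma 3.3.** *Consider the inequality*
$$H(v,v)\le\kappa^2H(u,u)\qquad\forall\,u,v\in Z\cap S.\tag{12}$$

(i) *If $X$ has property* (M), *then all curvature forms satisfy (12) with one constant $\kappa$, and $X$ is isomorphic to a Hilbert space.*

(ii) *If all curvature forms on two-dimensional subspaces, in all charts, satisfy (12) with one constant $\kappa$, then $X$ has property* (M).

*Proof.* (i) Apply (4) to $a+tw$ and $a$, integrate against $\omega$, divide by $t^2$, and let $t\downarrow0$. This gives
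$$\delta_1\|w\|\,|H(w,v)|\le H(w,w)\qquad(w\in Z,\ v\in Z\cap S).$$
Let $u,v\in Z\cap S$. Changing the sign of $u$ if necessary, assume that $H(u,v)\ge0$. For $t=\delta_1/4$ and $w=u+tv$,
$$3t^2H(v,v)\le\delta_1\|w\|H(w,v)\le H(w,w)\le\Big(\sqrt{H(u,u)}+t\sqrt{H(v,v)}\Big)^2.$$
Thus (12) holds with $\kappa=6/\delta_1$.

Each $Z\ne\{0\}$ carries a nonzero curvature form. Otherwise the norm would be affine on $\Omega\cap(x_0+Z)$. It would then be constant there, since it has a minimum at $x_0$. This is impossible, because $\|x_0+z\|\ge2$ when $\|z\|=3$.

Hence every finite-dimensional subspace of $E$ is $\kappa$-isomorphic to a Euclidean space. By Lemma 2.3, $E$ is isomorphic to a Hilbert space, and so is $X=\mathbb Rx_0\oplus E$.

(ii) Let $x\ne y$ lie in $S$. Put $\psi=j(y)-j(x)$ and $\Delta=\langle y-x,\psi\rangle$. Note that $\langle y,\psi\rangle\ge0\ge\langle x,\psi\rangle$. If $\langle y,j(x)\rangle<\frac12$, then $\Delta>\frac12$, and (3) holds for this pair with $\delta=\frac18$.

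Otherwise use the chart at $x$, and put
$$u=\frac{y}{\langle y,j(x)\rangle}-x\in E.$$
Then $x+u\in\Omega$, $\|x-y\|\le2\|u\|$ and $\langle u,\psi\rangle\le2\Delta$.

Given $v\in E\cap S$, choose a plane $Z\subset E$ containing $u$ and $v$. If $\omega$ is supported near $x$, then $H_t=\varphi''(tu)$ is a curvature form for each $t\in[0,1]$. By the Cauchy–Schwarz inequality and (12),
$$|H_t(u,v)|\le\kappa H_t(u,u)/\|u\|.$$
Integrate over $t$ and let the support of $\omega$ shrink to $x$. We obtain
$$|\langle v,\psi\rangle|\le\kappa\langle u,\psi\rangle/\|u\|\le4\kappa\Delta/\|x-y\|.$$
Also $|\langle x,\psi\rangle|\le\Delta$. Every unit vector has the form $\alpha x+w$ with $|\alpha|\le1$, $w\in E$ and $\|w\|\le2$. Therefore $\|\psi\|\|x-y\|\le(2+8\kappa)\Delta$. □

The next lemma concerns only the Euclidean plane, with norm $|\cdot|$ and coordinates $z=(z^{(1)},z^{(2)})$. The integral of $z^{(2)}dz^{(2)}$ around a closed curve is zero. We show that every explicit rule has a closed orbit along which its quadrature of this integral is negative.

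**Lemma 3.4.** *Let $R$ be a reduced rule with step $1$, and let $\varepsilon\in(0,1)$. There is $\nu\geq 1$ such that the following holds for the coefficients $(\alpha_{ml},\beta_m)_{m,l\le M}$ of $R^\nu$. There are nonzero vectors $k_1,\dots,k_M\in\mathbb R^2$ for which the points $y_m=\sum_l\alpha_{ml}k_l$ are distinct and*
$$|k_m-k_l|\le\varepsilon|y_m-y_l|\quad\forall\,m,l,\qquad\sum_m\beta_mk_m=0,\qquad\sum_m\beta_my_m^{(2)}k_m^{(2)}<0.\tag{13}$$

*Proof.* It suffices to obtain $4\varepsilon$ in place of $\varepsilon$.

*Step 1: a periodic pattern on the line.* Apply $R$ to fields $1+\chi$ on $\mathbb R$ with $\sup|\chi|$ small. The slopes are positive, and each step advances by at least $\frac12$. The stage points of a step lie within a fixed distance of its initial point. Hence there is an integer $d$, independent of $\chi$, such that steps whose indices differ by more than $d$ have no stage point in common.

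Apply Lemma 2.2 to $R^{2d+2}$. We obtain a compactly supported $\varepsilon$-Lipschitz function $\chi$ and an orbit for which all stage points of steps $-d-1,\dots,d$ are distinct. Here step $n$ leads from $x_n$ to $x_{n+1}$. The mapping $R_{1+\chi}$ is continuous with bounded displacement, so it is onto. The orbit therefore extends to all $n\in\mathbb Z$.

Take $n_0>d$ large, and put $\tau=x_{n_0}-x_{-n_0}$. Replace $\chi$ by $\sum_{l\in\mathbb Z}\chi(\cdot-l\tau)$. For large $n_0$ the new field is still $\varepsilon$-Lipschitz, and steps $-n_0,\dots,n_0-1$ are unchanged. They extend to an orbit with $x_{n+2n_0}=x_n+\tau$.

Regard steps $0,\dots,2n_0-1$ as one step of $\widetilde R=R^{2n_0}$. Denote its coefficients by $\tilde a_{il},\tilde b_i$ and its number of stages by $s'$. Translate $x_0$ to $0$, and divide all positions and slopes by $\tau$. We obtain slopes $p_i>0$ and stage points $t_i=\sum_l\tilde a_{il}p_l$ such that
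$$\sum_i\tilde b_ip_i=1,\qquad|p_i-p_{i'}|\le\varepsilon|l+t_i-t_{i'}|\quad\forall\,l\in\mathbb Z.\tag{14}$$
By the separation around step $0$, different periods have no stage point in common, and the last stage point of a period is isolated. That is,
$$l+t_i-t_{i'}=0\quad\Longrightarrow\quad l=0,\ \text{ and either } i=i' \text{ or } i,i'<s'.\tag{15}$$

*Step 2: bending the pattern around an ellipse.* Let $\sigma>0$ be the infimum of the nonzero numbers $|l+t_i-t_{i'}|/(1+|l|)$. Fix $\zeta>0$ with $\zeta\le\varepsilon\sigma$ and $\zeta|b_s|\le\sigma/4$. Put
$$\Pi z=(0,z^{(1)}),\qquad B=I+\zeta b_s\Pi.$$
The matrix $B$ is invertible. For $\Lambda\ge1$, $N\ge3$ and $n\in\mathbb Z/N\mathbb Z$, define
$$z_n=\big(\Lambda\cos\tfrac{2\pi n}N,\ \sin\tfrac{2\pi n}N\big),\qquad d_n=z_{n+1}-z_n,$$
$$k_{n,i}=p_id_n+\zeta\,\mathbf 1_{\{i=s'\}}\Pi d_n,\qquad y_{n,i}=Bz_n+t_id_n.$$
These slopes are nonzero. The last column of $(\tilde a_{il})$ vanishes, and $\tilde b_{s'}=b_s$. Hence
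$$y_{n,i}=Bz_n+\sum_l\tilde a_{il}k_{n,l},\qquad Bz_{n+1}=Bz_n+\sum_i\tilde b_ik_{n,i}.$$
Thus the data form a closed orbit of $N$ steps of $\widetilde R$.

*Step 3: the sign.* For $k\in\mathbb R^{s'}$ put
$$Q(k)=2\sum_{i,l}\tilde b_i\tilde a_{il}k_ik_l-\Big(\sum_i\tilde b_ik_i\Big)^2.$$
A scalar step from $x$ to $x_+$ satisfies $x_+^2-x^2=2\sum_i\tilde b_iy_ik_i-Q(k)$. Summing this identity for the second coordinate around the orbit gives
$$2\sum_{n,i}\tilde b_iy^{(2)}_{n,i}k^{(2)}_{n,i}=\sum_nQ\big(d_n^{(2)}p+\zeta d_n^{(1)}e_{s'}\big),$$
where $e_{s'}$ is the last coordinate vector. Since $Q(e_{s'})=-b_s^2$, the right side is at most
$$A'\sum_n\big(d_n^{(2)}\big)^2-\tfrac12\zeta^2b_s^2\sum_n\big(d_n^{(1)}\big)^2=\big(A'-\tfrac12\zeta^2b_s^2\Lambda^2\big)\sum_n\big(d_n^{(2)}\big)^2,$$
with $A'$ independent of $\Lambda$ and $N$. Fix $\Lambda$ so large that this is negative.

*Step 4: the Lipschitz bound.* Consider stages $(n,i)$ and $(n-l,i')$ with $|l|\le N/2$. Let $\Delta y$ and $\Delta k$ be the differences of their points and slopes. With positive constants independent of $N$,
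$$|\Delta y|\ge(c_2|l|-A'')/N,\qquad|\Delta k|\le A''/N,\qquad |d_n|\ge c_2/N.$$
So there is $l_0$, independent of $N$, such that $\Delta y\neq0$ and $|\Delta k|\le\varepsilon|\Delta y|$ whenever $|l|>l_0$.

Let $|l|\le l_0$, and put $w=|l+t_i-t_{i'}|$. If $w=0$, then $\Delta k=0$ by (14) and (15). If $w>0$, the choice of $\zeta$ gives
$$|\Delta y|\ge(w-|l|\zeta|b_s|)|d_n|-O(N^{-2})\ge\tfrac34w|d_n|-O(N^{-2}),$$
$$|\Delta k|\le(\varepsilon w+\zeta)|d_n|+O(N^{-2})\le2\varepsilon w|d_n|+O(N^{-2}).$$
Since $w\ge\sigma$, we can fix $N$ so large that $|\Delta k|\le3\varepsilon|\Delta y|$ for all pairs, and $\Delta y\ne0$ whenever $w>0$. In particular, the final stage point of the orbit differs from all the others.

*Step 5: making all stage points distinct.* Put $\nu=2n_0N$. By Kirszbraun's theorem, the data extend to a $3\varepsilon$-Lipschitz field on $\mathbb R^2$. Lemma 2.2, applied to $R^\nu$, gives arbitrarily close data with distinct stage points and Lipschitz constant at most $\frac72\varepsilon$.

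Restore $\sum_m\beta_mk_m=0$ by a small change of $k_M$. This is possible because $\beta_M=b_s\ne0$, and it moves no stage point. The point $y_M$ was isolated before the perturbation. So, if the perturbation is small enough, the Lipschitz constant is at most $4\varepsilon$, the slopes remain nonzero, and the strict inequality of Step 3 persists.

Finally, translate the initial point to $0$. This preserves the last sum in (13), since $\sum_m\beta_mk_m=0$. □

We now place a small copy of this orbit near a part of the sphere where the curvature is very eccentric.

**Theorem 3.5.** *Suppose that $X$ fails property* (M). *Let $R$ be any explicit rule and let $\ell>0$. There is a positively homogeneous quasi-pseudocontractive mapping $T:X\to X$ such that:*

(i) *$T-I$ is $\ell$-Lipschitzian;*

(ii) *$\inf_{x\in S}\|Tx-x\|>0$, so that $F(T)=\{0\}$ and $I-T$ is demiclosed at $0$;*

(iii) *$(R_{T-I})^\nu a=\lambda a$ for some $a\ne0$, $\nu\ge1$ and $\lambda>1$.*

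*In particular, $\|(R_{T-I})^na\|$ grows exponentially.*

*Proof.* Dividing the coefficients by $h$ and multiplying the field by $h$ does not change (2). So we may assume that $R$ is reduced and has step $1$. Fix $\varepsilon\in(0,1)$ and the data of Lemma 3.4. We construct $f=T-I$ with Lipschitz constant at most an absolute multiple of $\varepsilon$.

*Step 1: choosing the plane.* By Lemma 3.3(ii), for every $\kappa$ there are a chart $(E,\Omega)$ at some $x_0$, a plane $Z\subset E$, and a curvature form $H$ on $Z$ violating (12). Give $Z$ a Euclidean norm with $\|z\|\le|z|\le2\|z\|$. Identify $Z$ with $\mathbb R^2$ by an orthonormal basis in which
$$H(y,k)=h_1y^{(1)}k^{(1)}+h_2y^{(2)}k^{(2)},\qquad h_2>\kappa^2h_1/4\ge0.$$
By (13), we can choose $\kappa$ so large that
$$\sum_m\beta_mH(y_m,k_m)<0.$$
Let $\omega$ and $\varphi$ be the functions in (11) that define $H$. Fix $\theta\in(0,1)$ so small that
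$$\Sigma:=\sum_m\beta_m\Big(H(y_m,k_m)+\tfrac\theta2H(k_m,k_m)+\theta\Big)<0.\tag{16}$$

All these objects now remain fixed, and we let $r\downarrow0$. The estimates below are uniform for $a$ in the compact set $\operatorname{supp}\omega$.

*Step 2: choosing the base point.* Put $G_a(x)=\|x\|-\langle x,j(a)\rangle$. By compactness and the continuity of $j$,
$$\|G_a'(x)\|=\|j(x)-j(a)\|=o(1),\qquad G_a(x)=o(r)\tag{17}$$
for $x\in X$ with $\|x-a\|=O(r)$. For such $x$, homogeneity gives
$$\langle a,G'_a(x)\rangle=G_a(x)-\langle x-a,G'_a(x)\rangle=o(r).$$
It follows that
$$G_a(x+ta)-G_a(x)=o(r^2)\qquad\text{if }\|x-a\|=O(r),\ t=O(r).\tag{18}$$

Define
$$q_m(a)=\frac{G_a(a+ry_m+\theta rk_m)-G_a(a+ry_m)}\theta+\theta r^2.$$
By (17), $q_m(a)=o(r)$. Because $\sum_m\beta_mk_m=0$, all first-order terms cancel in the following sum, and Taylor's formula gives
$$\int\sum_m\beta_mq_m(a)\,\omega(a)\,da=\sum_m\beta_m\Big(\frac{\varphi(ry_m+\theta rk_m)-\varphi(ry_m)}\theta+\theta r^2\Big)=r^2\big(\Sigma+o(1)\big).$$
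By (16), for each small $r$ we can choose $a\in\operatorname{supp}\omega$ with $\sum_m\beta_mq_m(a)<0$. Write $q_m=q_m(a)$.

*Step 3: lifting the orbit.* Let $Pz=z-\langle z,j(a)\rangle\hat a$. For $z\in Z$ we have $z=Pz-\langle Pz,j(x_0)\rangle a$. Hence
$$\|z\|/9\le\|Pz\|\le2\|z\|\qquad(z\in Z).\tag{19}$$
Define
$$V_m=rPk_m-q_m\hat a,\qquad Y_m=a+\sum_l\alpha_{ml}V_l=a+rPy_m+o(r)\hat a.$$
For small $r$ all these vectors are nonzero, and
$$a+\sum_m\beta_mV_m=\lambda a,\qquad\lambda=1-\frac1{\|a\|}\sum_m\beta_mq_m>1.\tag{20}$$

The points $Y_m$ and $Y_m+\theta V_m$ differ from $a+ry_m$ and $a+ry_m+\theta rk_m$, respectively, by $O(r)$ multiples of $a$. Since $\langle V_m,j(a)\rangle=-q_m$, (18) yields
$$\|Y_m+\theta V_m\|-\|Y_m\|=-\theta q_m+G_a(Y_m+\theta V_m)-G_a(Y_m)=-\theta^2r^2+o(r^2)\le0.\tag{21}$$

We claim that, for small $r$,
$$\langle V_m,j(x)\rangle\le\varepsilon\|x-Y_m\|\qquad\forall\,x\in X\setminus\{0\}.\tag{22}$$
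This is clear if $\|x-Y_m\|\ge\|V_m\|/\varepsilon$. The remaining points form a ball of radius $O(r)$. On this ball, consider the function
$$x\mapsto\theta^{-1}\big(\|x+\theta V_m\|-\|x\|\big).$$
It majorizes $\langle V_m,j(x)\rangle$ by convexity. It is nonpositive at $Y_m$ by (21), and its derivative has norm $o(1)$ by (17). This proves (22).

*Step 4: extending the data.* By (17), $\|Y_m\|=\|a\|+o(r)$. Therefore
$$\hat Y_m=\frac{a+rPy_m}{\|a\|}+o(r),\qquad\frac{V_m}{\|Y_m\|}=\frac{rPk_m}{\|a\|}+o(r).$$
The $y_m$ are distinct. So (13) and (19) show that, for small $r$, the assignment $\hat Y_m\mapsto V_m/\|Y_m\|$ is well defined and $37\varepsilon$-Lipschitz.

Its values have norm $O(r)$ and lie in the three-dimensional space $\mathbb Ra+Z$. Extend each coordinate in an Auerbach basis of this space to $S$, preserving its Lipschitz constant and its supremum norm. Then extend to $X$ by positive homogeneity. Fixing $r$ small enough, we obtain a positively homogeneous $f_0:X\to X$ with $f_0(Y_m)=V_m$ and Lipschitz constant at most $A_0\varepsilon$, where $A_0$ is absolute.

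Let $d(x)$ be the distance from $x$ to the union of the closed rays $\{tY_m:t\geq 0\}$. Define
$$f(x)=f_0(x)-(A_0+2)\varepsilon\,d(x)\,\hat x,\qquad f(0)=0.$$
Since $d(x)\le\|x\|$, the mapping $x\mapsto d(x)\hat x$ is $3$-Lipschitz. Thus $f$ is positively homogeneous and $(4A_0+6)\varepsilon$-Lipschitz, and $f(Y_m)=V_m$. Choosing $\varepsilon\le\ell/(4A_0+6)$ at the outset gives (i).

Let $x\neq0$, and let $tY_m$ be a nearest point to $x$ on the rays. Then $t\langle V_m,j(x)\rangle\le\varepsilon d(x)$. This is trivial for $t=0$, and otherwise follows from (22) applied to $x/t$. Hence $\langle f_0(x),j(x)\rangle\le(A_0+1)\varepsilon d(x)$, and
$$\langle f(x),j(x)\rangle\le-\varepsilon\,d(x)\le0.\tag{23}$$
Near each $\hat Y_m$, the function $\|f\|$ is bounded away from zero because $V_m\ne0$. On the rest of $S$ it is bounded away from zero by (23). This proves (ii). By (23), $T=I+f$ is then quasi-pseudocontractive.

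Finally, the $Y_m$ and $V_m$ are exactly the stage points and slopes of $R^\nu$ for the field $f$, starting from $a$. So (20) gives (iii). Exponential growth follows because $R_f$ is positively homogeneous. □

**Theorem 3.6.** *Let $X$ be a real Banach space with Fréchet differentiable norm and $\dim X\ge3$. The following statements are equivalent.*

(a) *$X$ has property* (M).

(b) *There is $c>0$ such that, for every $L$-Lipschitzian quasi-pseudocontractive self-mapping $T$ of a closed convex subset of $X$ and all $0<\xi\le\eta\le c/(1+L)$, the mapping (1) is quasi-nonexpansive and $F(K)=F(T)$.*

(c) *There are an explicit rule $R$ and a number $L>1$ such that all orbits of $R_{T-I}$ are bounded for every $L$-Lipschitzian quasi-pseudocontractive $T:X\to X$.*

*If these statements hold, then $X$ is isomorphic to a Hilbert space.*

*Proof.* Theorem 3.2 gives (a) ⇒ (b). Since (1) is an explicit rule, (b) ⇒ (c). Theorem 3.5 with $\ell=L-1$ gives (c) ⇒ (a). The last assertion is Lemma 3.3(i). □

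**Corollary 3.7.** *Let $X=L^p(\mu)$, where $1<p<\infty$, $p\ne2$ and $\dim X\ge3$. For every explicit rule $R$ and every $L>1$, there is an $L$-Lipschitzian quasi-pseudocontractive $T:X\to X$ such that $R_{T-I}$ has an exponentially growing orbit.*

*Proof.* Suppose that $X$ has property (M). Let $y\in S$, and let $u,v$ be unit vectors in $\ker j(y)$. For small $r$, Lemma 3.1 gives
$$\|y+rv\|-1\le r\|j(y+rv)-j(y)\|\le A(\|y+ru\|-1).$$
The same holds with $u$ and $v$ interchanged. In an isometric copy of $\ell_p^3$, take
$$y=2^{-1/p}(1,1,0),\qquad u=2^{-1/p}(1,-1,0),\qquad v=(0,0,1).$$
Then $\|y+ru\|-1$ has exact order $r^2$, while $\|y+rv\|-1$ has exact order $r^p$. This is a contradiction, so Theorem 3.5 applies. □

**Remark 3.8.** Smoothness cannot simply be dropped from the implication that (c) makes $X$ isomorphic to a Hilbert space. In $c_0$, define quasi-pseudocontractivity by requiring (ii) of Section 1 for some element of $J(x-p)$. Then $I+hf$, with $f=T-I$, is quasi-nonexpansive for every $L$-Lipschitzian quasi-pseudocontractive $T:c_0\to c_0$ whenever $0<h\le1/(1+L)$.

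To see this, take $p=0$ and $t>\|x\|$. Let $x'$ be $x$ with its $i$-th coordinate replaced by $t$. The only norming functional of $x'$ is the $i$-th coordinate, so $f_i(x')\le0$. Hence
$$x_i+hf_i(x)\le x_i+h(1+L)(t-x_i)\le t.$$
The lower bound $-t$ is obtained in the same way.

**Remark 3.9.** Property (M) holds whenever $J$ is Lipschitz and strongly monotone. An example is $\ell_2$ with the norm $(\|x\|_2^2+\|x\|_4^2)^{1/2}$, which does not come from an inner product. On the other hand, $\ell_p^3$ fails (M) for $p\neq 2$ arbitrarily close to $2$. So (M) is a property of the norm itself, and is not invariant under isomorphisms.

## 4. APPLICATIONS

Let $T_i:C\to C$, $i\ge1$, be $L$-Lipschitzian quasi-pseudocontractive mappings with $\Gamma=\bigcap_iF(T_i)\ne\emptyset$. Define $K_i$ from $T_i$ by (1), with $\xi,\eta\in(0,1)$. Let $g:C\to C$ be a contraction with constant $\rho\in(0,1)$. We consider the generalized viscosity method of [1, Theorem 3.3], with constant inner parameters and with the identity as the directed operator:

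$$\begin{cases}w_n=\beta_0x_n+\sum_{i\ge1}\beta_iK_ix_n,\\ z_n=tx_n+(1-t)w_n,\\ x_{n+1}=\gamma_ng(x_n)+(1-\gamma_n)z_n.\end{cases}\tag{24}$$

Here $t,\beta_i,\gamma_n\in(0,1)$, $\sum_{i\ge0}\beta_i=1$, $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$. Thus $z_n=Wx_n$, where $W=\lambda_0I+\sum_{i\geq 1}\lambda_iK_i$ is a convex combination with positive weights.

**1. Convergence of the viscosity method.**

**Theorem 4.1.** *Let $X$ have property* (M), *and let $0<\xi\le\eta\le c/(1+L)$, with $c$ as in Theorem 3.2. Assume that either*

(i) *$X$ is finite-dimensional, or*

(ii) *$X$ is uniformly smooth and every $T_i$ is pseudocontractive.*

*Then the sequence (24) converges strongly to a point $x^*\in\Gamma$ satisfying*
$$\langle g(x^*)-x^*,J(p-x^*)\rangle\le0\qquad\forall\,p\in\Gamma.\tag{25}$$

*Proof.* By (10), for $p\in\Gamma$ and $x\ne p$,
$$\|Wx-p\|\le\|x-p\|-c'\xi\eta^{q-1}\sum_{i\ge1}\lambda_i\frac{\|T_ix-x\|^q}{\|x-p\|^{q-1}}.\tag{26}$$
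So $W$ is a Lipschitzian quasi-nonexpansive mapping with $F(W)=\Gamma$. Each mapping $\gamma g+(1-\gamma)W$ preserves the intersection of $C$ with any closed ball about $p$ of radius at least $\|g(p)-p\|/(1-\rho)$. In particular, $\{x_n\}$ is bounded.

We first find $x^*\in\Gamma$ such that
$$\limsup_{n\to\infty}\langle g(x^*)-x^*,J(u_n-x^*)\rangle\le0\tag{27}$$
for every bounded sequence $\{u_n\}\subset C$ with $u_n-T_iu_n\to0$ for all $i$. Constant sequences then give (25).

In case (i), Brouwer's theorem gives a bounded family of points $v_\gamma=\gamma g(v_\gamma)+(1-\gamma)Wv_\gamma$. They satisfy $\langle v_\gamma-g(v_\gamma),J(v_\gamma-p)\rangle\le0$ for all $p\in\Gamma$. Any cluster point $x^*$ as $\gamma\to0$ lies in $\Gamma$ and satisfies (25). Since all cluster points of $\{u_n\}$ lie in $\Gamma$, (27) follows.

In case (ii), let $U_ix$ be the unique solution $u\in C$ of $u=(1-\eta)x+\eta T_iu$, which exists because $\eta L<1$. Pseudocontractivity makes $U_i$ nonexpansive. Moreover, $F(U_i)=F(T_i)$ and
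$$\|x-U_ix\|\le\frac{\eta}{1-\eta L}\|x-T_ix\|.$$
The first inequality in (5) shows that $X$ is strictly convex. Hence the nonexpansive mapping $U=\sum_i2^{-i}U_i$ has $F(U)=\Gamma$ (see [2]). By dominated convergence, $u_n-Uu_n\to0$. Lemma 2.4 now gives (27).

Put $s_n=\|x_n-x^*\|^2$. The inequality $\|u+v\|^2\le\|u\|^2+2\langle v,J(u+v)\rangle$ yields
$$s_{n+1}\le\big(1-(1-\rho)\gamma_n\big)s_n+2\gamma_n\langle g(x^*)-x^*,J(x_{n+1}-x^*)\rangle.$$
Suppose that $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. Since $x_{n+1}-Wx_n\to0$, (26) gives $x_{n_k}-T_ix_{n_k}\to0$ for every $i$. By dominated convergence, $x_{n_k+1}-x_{n_k}\to0$. So (27) applies to $u_k=x_{n_k+1}$, and Lemma 2.5 gives $s_n\to0$. □

**2. The range of validity of the viscosity method.**

**Theorem 4.2.** *Let $X$ fail property* (M), *let $L>1$, and fix any parameters allowed in (24). There are an $L$-Lipschitzian quasi-pseudocontractive $T:X\to X$, with $F(T)=\{0\}$ and $I-T$ demiclosed at $0$, and a point $x_1$ such that (24), with $T_i=T$ and $g=0$, satisfies $\|x_n\|\to\infty$.*

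*Proof.* When all $T_i$ equal $T$, we have $W=R_{T-I}$ for an explicit rule with step $(1-\lambda_0)\xi(1+\eta)>0$. Take $T$ and $x_1=a$ from Theorem 3.5 with $\ell=L-1$. By positive homogeneity,
$$x_{n+1}=\prod_{m=1}^n(1-\gamma_m)\;W^na.$$
Since $\gamma_m\to0$, the product is $e^{-o(n)}$, whereas $\|W^na\|$ grows exponentially. □

Theorems 4.1 and 4.2 together give the following characterization.

**Corollary 4.3.** *Let $X$ be smooth with $3\le\dim X<\infty$, and let $L>1$. Then $X$ has property* (M) *if and only if the parameters in (24) can be chosen so that the method converges for every countable family of $L$-Lipschitzian quasi-pseudocontractive self-mappings of $X$ with a common fixed point, every contraction $g$, and every starting point.*
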